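\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\eofex}{\hfill$\blacksquare$}
\newcommand*{\PL}{\mathrm{PL}}
\newcommand*{\size}{\mathrm{size}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Why the fewest changes? A Short Proof Linking CNF Counterfactual Differences to Contrastive Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Geibinger, Jaakkola, Kuusisto, Liu and Vilander proved that their counterfactual difference problem captures cardinality-minimal contrastive explanations. If the input instance is a full propositional assignment and the output formulas are in CNF, then an optimal output defines a nearest assignment with the desired outcome. We give a short, self-contained proof of this theorem, in which a single exchange of clauses replaces the two structure theorems behind the original proof. Under the same assumptions, we show that every such nearest assignment arises from an optimal output. We also briefly revisit CNF outputs for partial instances.
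\end{abstract}

\section{Introduction}

A person who receives an unwanted decision from a classifier will often ask how little would have to change for the decision to go the other way. Geibinger et al.~\cite{GJKLV} formalize this question as the \emph{counterfactual difference problem}. Given an instance $S$ that satisfies $\varphi$ rather than $\psi$, one looks for three formulas $\theta,\theta',\chi$. The conjunction $\theta\land\chi$ must describe $S$ exactly, and $\theta'\land\chi$ must describe a possible situation in which $\psi$ holds rather than $\varphi$. The total size of the three formulas is minimized, and ties are broken in favour of a large shared part $\chi$.

This definition mentions no distance between instances, and it does not ask $\theta'\land\chi$ to describe a single instance. The main theorem of \cite{GJKLV} says that both come for free in propositional logic, provided that $S$ defines a full assignment $s$ and the output is in conjunctive normal form (CNF). In that case $\theta'\land\chi$ has exactly one model, and no model of $\neg\varphi\land\psi$ is closer to $s$ in Hamming distance. This is Theorem~4.7 of \cite{GJKLV}; we use the numbering of the arXiv version throughout.

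The original proof has three stages. The first and longest (Theorem~4.5) shows that $\theta'\land\chi$ defines a partial assignment. It analyses the clauses of $\theta$, $\theta'$ and $\chi$ separately, using several case distinctions and an auxiliary notion of a relevant literal. The second stage (Theorem~4.6) shows that this partial assignment is full. The third counts literals.

We replace the first two stages by one identity. Viewing assignments as sets of literals, we show that \emph{every} model $t$ of $\theta'\land\chi$ satisfies
\[
s\cap t=\{\ell \mid \ell \text{ is a unit clause of } \chi\}.
\]
The right-hand side does not mention $t$, so there is only one model. The identity follows from a single exchange of clauses, which needs no prior information on the shape of the output and leaves $\theta'$ untouched. The complete proof is that of Theorem~\ref{thm:main}, together with the two-line Fact~\ref{fact:occurs}.

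We add two complements, neither of which is used in the main proof. First, in the same setting, every nearest model of $\neg\varphi\land\psi$ is defined by some optimal output. Secondly, Theorem~4.5 of \cite{GJKLV} also covers partial instances and a second counterfactual problem, so it has an interest of its own. We give a short proof of all its assertions but one, and show that the remaining one fails when the optimization ranges over CNF-formulas.

\paragraph{\textbf{Related Work}}
Contrastive explanations (CXps) were formalized by Ignatiev et al.~\cite{INAM} as subset-minimal sets of features whose change can alter a decision. Darwiche and Ji~\cite{DJ} study them under the name of necessary reasons. The cardinality-minimal version is the minimum change required of Barcel\'o et al.~\cite{BMPS}. More recently, Ignatiev et al.~\cite{ISM} related CXps to closest-world counterfactuals, and Koopmann et al.~\cite{KMNT} studied explanations with a common and a differing part in description logics. The idea that minimizing formula size leads to conjunctions of literals appears, for a single explanatory formula, in Jaakkola et al.~\cite[Lemma~9]{JJKRV}.

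The only earlier proof of the theorem that we know of is the one in \cite{GJKLV}, and we owe two ingredients to it. Our final count of literals is theirs. Our exchange merges the two modifications in the proof of their Theorem~4.6. There they are applied to a symbol that the partial assignment $\theta'\land\chi$ leaves open, and Theorem~4.5 is needed to see that they preserve satisfiability. What is new here is to apply the exchange to a literal shared by $s$ and an arbitrary model $t$. Then $t$ itself witnesses satisfiability, and the resulting identity gives uniqueness directly.

\section{Preliminaries}

We write $\PL[\tau]$ for the formulas built from $\bot$ and the proposition symbols of a vocabulary $\tau$ using $\neg$, $\land$ and $\lor$. The \textbf{size} of a formula counts its occurrences of proposition symbols. The \textbf{dual} $\overline{\ell}$ of a literal $\ell$ has the same symbol and the opposite sign. For a set $\lambda$ of literals, we put $\overline{\lambda}=\{\overline{\ell}\mid\ell\in\lambda\}$.

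A \textbf{partial assignment} is a set of literals that contains no dual pair. When it is used as a formula, it stands for the conjunction of its members. It is a \textbf{$\tau$-assignment} if it mentions every symbol of $\tau$. The \textbf{models} of a formula are the $\tau$-assignments that satisfy it. A formula or a set of formulas \textbf{defines} a partial assignment if the two are logically equivalent. For $\lambda\subseteq s$, the result of flipping $\lambda$ in $s$ is
\[
s\triangle\lambda=(s\setminus\lambda)\cup\overline{\lambda}.
\]
Any two $\tau$-assignments satisfy $t=s\triangle(s\setminus t)$. Thus, once $s$ is fixed, $t$ is determined by $s\cap t$.

As in \cite{GJKLV}, we treat a \textbf{clause} as a set of literals, read disjunctively, and a \textbf{CNF-formula} as a set of clauses, read conjunctively. Nothing is lost by this, since deleting repetitions only decreases size. The empty CNF-formula is $\top$, and a \textbf{unit clause} is a clause with one literal. The following fact is standard.

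\begin{fact}\label{fact:occurs}
If a satisfiable CNF-formula entails a literal $\ell$, then one of its clauses contains $\ell$.
\end{fact}
\begin{proof}
Take a model of the formula; it contains $\ell$. If no clause contained $\ell$, then flipping $\ell$ would falsify no clause, giving a model in which $\ell$ is false.
\end{proof}

\section{Counterfactual Explanations}

We now recall the two counterfactual problems of \cite[Definitions~3.7 and~3.8]{GJKLV}, specialized to propositional logic. The main theorem concerns only the first one below.

\begin{definition}\label{def:problem}
The \textbf{counterfactual difference problem} is the following.

\noindent\textbf{Input:} A finite set $S\subseteq\PL[\tau]$ and formulas $\varphi,\psi\in\PL[\tau]$.

\noindent\textbf{Output:} A triple $(\theta,\theta',\chi)$ of formulas, if one exists, such that
\begin{enumerate}
\item $S\equiv\theta\land\chi\vDash\varphi\land\neg\psi$ and $\theta'\land\chi\vDash\neg\varphi\land\psi$,
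\item $\theta'\land\chi$ has a model exactly when $S$ has one,
\item subject to 1 and 2, the \textbf{total size} $\size(\theta)+\size(\theta')+\size(\chi)$ is as small as possible,
\item subject to 1--3, $\size(\chi)$ is as large as possible.
\end{enumerate}
Weakening $S\equiv\theta\land\chi$ to $S\vDash\theta\land\chi$ gives the \textbf{counterfactual contrastive explanation problem}.
\end{definition}

We call a triple \textbf{feasible} if it satisfies conditions 1 and 2. A \textbf{CNF output} is a feasible triple of CNF-formulas that is optimal, in the sense of conditions 3 and 4, among all feasible triples of CNF-formulas.

\begin{remark}
The assumption that the output is in CNF could also be read as saying that the triple is optimal among arbitrary formulas and happens to be in CNF. Such a triple is in particular a CNF output. Hence Theorems~\ref{thm:main} and~\ref{thm:partial} hold under both readings.
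\end{remark}

\begin{example}
Let $\tau=\{p,q\}$, $S=\{p,q\}$, $\varphi=p$ and $\psi=\neg p$. The triples $(p\land q,\,\neg p,\,\top)$ and $(p,\,\neg p,\,q)$ are both feasible for the counterfactual difference problem. Their total size is $3$, which is the minimum for CNF-formulas because $p$, $q$ and $\neg p$ must all occur by Fact~\ref{fact:occurs}. In the first triple $\theta'\land\chi$ has two models. Condition~4 rejects this triple, since moving $q$ into $\chi$ turns it into the second one. This is the simplest instance of the exchange used below.\eofex
\end{example}

\section{The Case of CNF Outputs}

We first prove the main theorem. After that we establish its converse and then turn to partial instances.

\subsection{Link to Cardinality-Minimal Explanations}

The next statement is Theorem~4.7 of \cite{GJKLV}. It also contains their Theorem~4.6, because its assumptions on $\varphi$ and $\psi$ hold whenever an output exists. Note that $\tau$ is finite here, as the finite set $S$ defines a $\tau$-assignment.

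\begin{theorem}\label{thm:main}
Suppose that $S$ defines a $\tau$-assignment $s$ with $s\vDash\varphi\land\neg\psi$, and that $\neg\varphi\land\psi$ is satisfiable. Let $(\theta,\theta',\chi)$ be a CNF output of the counterfactual difference problem on $(S,\varphi,\psi)$. Then $\theta'\land\chi$ defines a $\tau$-assignment $s\triangle\lambda$, where $\lambda\subseteq s$ has the least possible cardinality subject to $s\triangle\lambda\vDash\neg\varphi\land\psi$.
\end{theorem}
\begin{proof}
By condition 2, $\theta'\land\chi$ has a model. We claim that each of its models $t$ satisfies
\begin{equation}\label{eq:units}
s\cap t=\{\ell\mid\{\ell\}\in\chi\}.
\end{equation}
The inclusion $\supseteq$ holds because $s$ and $t$ both satisfy $\chi$. For the other inclusion, suppose that $\ell\in s\cap t$ but $\{\ell\}\notin\chi$. Since $\theta\land\chi\equiv s$, Fact~\ref{fact:occurs} gives a clause $C\ni\ell$ in $\theta$ or in $\chi$. \emph{Delete $C$ from that formula and add $\{\ell\}$ to $\chi$.} As $\ell\vDash C$, neither $\theta\land\chi$ nor $\theta'\land\chi$ gains a model. As $\ell\in s\cap t$, they keep the models $s$ and $t$, respectively. So the new triple is feasible. If $|C|\geq2$, its total size is smaller, contrary to condition~3. If $C=\{\ell\}$, then $C$ came from $\theta$, so the total size is unchanged and $\chi$ has grown, contrary to condition~4. This proves \eqref{eq:units}.

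Since $t$ is determined by $s\cap t$, it follows that $\theta'\land\chi$ has exactly one model. Write it as $s\triangle\lambda$ with $\lambda\subseteq s$. It satisfies $\neg\varphi\land\psi$ by condition~1.

By Fact~\ref{fact:occurs}, each literal of $s$ occurs in $\theta\land\chi$ and each literal of $\overline{\lambda}$ occurs in $\theta'\land\chi$. These literals are distinct, so the total size is at least $|s|+|\lambda|$. On the other hand, if $\mu\subseteq s$ and $s\triangle\mu\vDash\neg\varphi\land\psi$, then $(\mu,\ \overline{\mu},\ s\setminus\mu)$ is a feasible triple of conjunctions of literals with total size $|s|+|\mu|$. Condition~3 now gives $|\lambda|\leq|\mu|$.
\end{proof}

To read the theorem in terms of \cite{INAM}, take $\psi=\neg\varphi$. A CXp is a subset-minimal $\lambda\subseteq s$ with $s\setminus\lambda\nvDash\varphi$. This non-entailment holds exactly when $s\triangle\mu\vDash\neg\varphi$ for some $\mu\subseteq\lambda$. Hence the smallest sets $\lambda$ with $s\triangle\lambda\vDash\neg\varphi$ are precisely the cardinality-minimal CXps.

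\subsection{The Converse}

One might worry that condition 4 discards some of the smallest sets $\lambda$. We show that it does not. The construction extends the output in \cite[Example~3.10]{GJKLV}, which is the case $|\lambda|=2$.

\begin{proposition}\label{prop:converse}
Let $S$, $s$, $\varphi$ and $\psi$ be as in Theorem~\ref{thm:main}, and let $\lambda\subseteq s$ have the least possible cardinality subject to $s\triangle\lambda\vDash\neg\varphi\land\psi$. Then the counterfactual difference problem has a CNF output in which $\theta'\land\chi$ defines $s\triangle\lambda$.
\end{proposition}
\begin{proof}
Write $\lambda=\{\ell_1,\dots,\ell_d\}$, where $d\geq1$ because $s\vDash\varphi$. Put
\[
\theta=\ell_1,\qquad \theta'=\overline{\ell_d},\qquad \chi=(s\setminus\lambda)\land\bigwedge_{i=1}^{d-1}(\overline{\ell_i}\lor\ell_{i+1}).
\]
Following the chain of implications forwards gives $\theta\land\chi\equiv s$, and following it backwards gives $\theta'\land\chi\equiv s\triangle\lambda$. The triple is therefore feasible. Its total size is $|s|+d$, which is the minimum by the count in the proof of Theorem~\ref{thm:main}.

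In any feasible CNF triple, the two conjunctions are satisfiable and disagree on $\varphi$, so neither entails the other. Hence neither of the first two formulas is $\top$, and each has size at least $1$. Our triple attains both bounds, so it satisfies condition~4.
\end{proof}

\subsection{Partial Assignments}

The device of letting $t$ range over all models also shortens the treatment of partial instances in \cite[Theorem~4.5]{GJKLV}.

\begin{theorem}\label{thm:partial}
Suppose that $S$ defines a partial assignment $s$, and let $(\theta,\theta',\chi)$ be a CNF output of either problem of Definition~\ref{def:problem} on $(S,\varphi,\psi)$. Then \textbf{(1)} $\theta$ and $\theta'$ are partial assignments, and \textbf{(2)} $\theta'\land\chi$ defines a partial assignment.
\end{theorem}
\begin{proof}
No clause is a tautology, as it could be deleted. Hence every clause of $\theta$ and $\chi$, being entailed by $s$, meets $s$. Let $t$ be any model of $\theta'\land\chi$. Every clause of $\theta'$ and $\chi$ meets $t$. Removing literals from a clause can only strengthen the two conjunctions, so it preserves feasibility as long as these intersections stay nonempty. By condition~3, no such removal is possible.

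It follows that the satisfiable formulas $\theta$ and $\theta'$ consist of unit clauses, which proves (1). It also follows that each non-unit clause of $\chi$ has the form $\{a,b\}$ with $a\in s\setminus t$ and $b\in t\setminus s$. Here $b$ is the only literal of the clause outside $s$, so it is the same for every $t$, and thus $\theta'\land\chi\vDash b$. Consequently, every clause of the satisfiable formula $\theta'\land\chi$ contains a literal that the formula entails. The formula is equivalent to the conjunction of these literals, which proves (2).
\end{proof}

Theorem~4.5 of \cite{GJKLV} further asserts that $\theta\land\chi$ defines a partial assignment. For the counterfactual difference problem this is immediate from condition~1. For the counterfactual contrastive explanation problem it can fail when the optimization ranges over CNF-formulas, as we show next. The example concerns only this reading of the CNF assumption, and it does not affect the main theorem.

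\begin{example}
Let $\tau=\{p,q,r\}$, $S=s=\{p,q,\neg r\}$, $\varphi=p\land(q\lor r)$ and $\psi=\neg p\land\neg q\land r$. Consider the triple
\[
\theta=p,\qquad\theta'=\neg p\land\neg q,\qquad\chi=q\lor r.
\]
Since $\theta\land\chi\equiv\varphi$ and $\theta'\land\chi\equiv\psi$, it is feasible for the counterfactual contrastive explanation problem. The formula $\theta\land\chi$ has three models, so it defines no partial assignment.

We check that the triple is a CNF output. In any feasible CNF triple, the literals $\neg p$, $\neg q$ and $r$ occur by Fact~\ref{fact:occurs}. The literals $p$ and $q$ occur as well, since flipping either of them in $s$ falsifies $\varphi$, and hence falsifies a clause that $s$ satisfied. So the minimum total size is $5$. The assignment $s$ shares no literal with the only model of $\psi$, so the shared formula of a CNF output has no unit clause. By the proof of Theorem~\ref{thm:partial}, all its clauses have two literals, and its size is even. As in the proof of Proposition~\ref{prop:converse}, the other two formulas have positive size. The shared formula therefore has size at most $2$, which our triple attains.\eofex
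\end{example}

\section{Conclusion}

We gave a short proof of the theorem of Geibinger et al.\ that, on full assignments, CNF outputs of the counterfactual difference problem yield cardinality-minimal contrastive explanations. The reason is that the unit clauses of $\chi$ record exactly where a counterfactual model agrees with the input. This makes the model unique, and a count of literals shows that it is a nearest one. Together with Proposition~\ref{prop:converse}, this shows that for $\psi=\neg\varphi$ the sets flipped by these outputs are exactly the cardinality-minimal CXps.

\end{document}
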